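# The Price of Splitting Gaussian Differentially Private Algorithms into Small Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Private algorithms are commonly built by composing many steps, each with a small privacy loss. Central limit theorems, and the recent Gaussian approximation of Feldman and Shenfeld, show that such a composition essentially satisfies $\sqrt V$-Gaussian differential privacy (GDP), where $V$ is the total variance of its privacy loss. They do not say whether every $\sqrt V$-GDP algorithm can be obtained in this way with a comparable total variance.

We show that this converse fails by a polynomial factor, and we determine the exponent. For every small $V$ we construct a $\sqrt V$-GDP algorithm on $O(1/\sqrt V)$ elements such that every adaptive composition of small steps that approximates it in total variation has total cost $\Omega(V^{2/3}/\ln(1/V))$. The steps can be arbitrary GDP or $(\varepsilon,\delta)$-DP algorithms whose parameters are below $\sqrt V$ by a constant factor. They can also be pure DP algorithms or Gaussian mechanisms of any size and dimension. A simulation by Gaussian mechanisms shows that the exponent $2/3$ is optimal. As an application, we give an estimation problem that needs $O(V^{-1/2})$ samples under $\sqrt V$-GDP, but $\tilde\Omega(V^{-2/3})$ samples for compositions of Gaussian mechanisms and pure DP algorithms with the same budget.

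## 1 Introduction

The standard way to design a differentially private (DP) algorithm is to divide a privacy budget among many simple steps and apply a composition theorem [DRV10]. Noisy gradient descent and private multiplicative weights both have this form. When the steps are small, the total privacy loss is approximately Gaussian [SMM19, DRS22], which is a main motivation for Gaussian differential privacy (GDP).

Feldman and Shenfeld [FS26] recently made this approximation accurate even for very small $\delta$. If each step has a small privacy loss outside a rare event, then the composition is $\sqrt V$-GDP up to lower-order shifts, where $V$ is the sum of the variances of the steps. They also show that $V$ is at most the sum of the $\chi^2$ divergences of the steps.

Thus compositions of small steps have the privacy profile of GDP. In the other direction, the profile of $\sqrt V$-GDP is exactly that of $t$ steps that are each $\sqrt{V/t}$-GDP. A privacy profile, however, describes only two output distributions, whereas an algorithm has one for every dataset. This raises the question of whether GDP *algorithms* can be divided as their profiles can. If so, a designer would lose nothing by using only small steps. If not, how much is lost?

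### 1.1 Our contributions

We show that the worst-case price of dividing a $\sqrt V$-GDP algorithm is a budget of $V^{2/3}$, up to logarithmic factors. Our main result is the lower bound (Theorem 3.1). For a universal constant $c>0$, it gives a single $\sqrt V$-GDP algorithm that cannot be approximated by fewer than $V^{-1/3}/\ln(1/V)$ adaptively chosen $\sqrt{cV}$-GDP algorithms. The composition theorem would suggest that $1/c$ of them suffice.

The lower bound does not fix a set of primitives. It covers all steps whose privacy losses are below $c\sqrt V$ except with polynomially small total probability, which is the kind of step considered in [FS26]. Such a step is charged at most its $\chi^2$ divergence, so amplification by subsampling is fully credited. Each step may be an arbitrary function of the dataset, and adjacency is the usual one.

**A sign that is held by one batch.** The hard algorithm estimates one of exponentially many angles, chosen at random (Section 3). Most of the $n$ elements carry information about the angle modulo $\pi$. Only a batch of $k=n^{2/3}$ elements, which depends on the angle, carries the remaining sign. The sign is decoded with a margin, so one element affects it for only an $e^{-\Omega(k)}$ fraction of the angles. A privacy loss of $1/k$ that is this rare fits under the tail of $O(1/n)$-GDP.

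**Why composition cannot do the same.** The algorithm benefits from choosing the angle in the same step in which it reveals it. A composition has to return to the same angle many times. After the first visit the angle is public, and its sign costs about $1/k^2$. The difficulty is to rule out compositions that make a little progress on exponentially many signs at once. We do so by using that the two values of a sign are joined by a path around the circle, along which Fisher information can be bounded (Section 4).

**Optimality of the exponent.** To show that the lower bound cannot be improved, we include a simulation of every $\sqrt V$-GDP algorithm by one-dimensional Gaussian mechanisms of total cost $O(V^{2/3}\ln n)$ (Theorem 5.1). For $n\le1/V$ the two bounds differ by a factor $O(\ln^2(1/V))$. For constant $V$ the price is at most $O(\ln n)$, and we do not determine whether it is bounded. Our results are information-theoretic, and neither construction is computationally efficient.

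**Sample complexity.** The hard instance is a statistical problem, and it gives a polynomial separation in sample complexity (Corollary 6.1). If the privacy budget lets a GDP algorithm solve it with $O(n)$ samples, then compositions of Gaussian mechanisms and pure DP algorithms need $\Omega(n^{4/3}/\sqrt{\ln n})$ samples.

### 1.2 Related work

Limit theorems for composition [SMM19, DRS22, FS26] concern pairs of distributions, and so cannot detect our separation. Packing arguments separate pure from approximate DP [HT10, De12]. They do not give our result either, since for linear queries a composition of pure DP steps already overcomes the packing bounds.

The closest earlier question is due to Steinke [Ste25], who asked whether adaptively chosen Gaussian mechanisms can match the exponential mechanism for selection. Leeman and Manurangsi [LM25] showed that they can, up to a factor polynomial in the doubly logarithmic number of candidates. We consider arbitrary target algorithms and arbitrary small steps.

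Our lower bound combines several known ideas with the new construction. Its Fisher information bound is a form of the fingerprinting argument [BUV14], proved with Bessel's inequality as in the local model [BCO20]. Replacing the dataset by fresh samples is related to perfect generalization [CLNRW16, GKKMMZ23], and uses a chain rule for the Hellinger distance in the spirit of [Jay09].

The simulation uses the Poisson functional representation [LE18], which was applied to privacy in [LCOL24]. It also uses the comparison queries of [Ste25], the creation of gaps by random thinning from [LM25], and a union bound over deletions as in [GKKMMZ23].

## 2 Preliminaries

A dataset is a tuple $x\in(\mathcal X\cup\{\bot\})^n$ over a finite domain $\mathcal X$. Two datasets are *adjacent* if one results from the other by changing one element to $\bot$. We write $d(x,x')$ for the resulting path distance, so replacing an element has distance $2$. Output spaces are standard Borel, and we identify distributions with their densities. We denote the standard normal tail by $\overline\Phi$.

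### 2.1 Privacy notions and divergences

The *privacy loss* of a pair $(P,Q)$ is $L=\ln(P(y)/Q(y))$ for $y\sim P$. We use
$$H_{e^\varepsilon}(P\|Q)=\int[P-e^\varepsilon Q]_+,\qquad m_q(P,Q)=\mathbb E\,e^{qL},\qquad d_H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2 .$$
All three are jointly convex (for $q\ge0$) and do not increase under post-processing. The total variation distance is at most $d_H$. Moreover, $d_H^2$ is at most $\|P-Q\|_1$ and at most $\chi^2(P\|Q)=m_1(P,Q)-1$.

The following conditions refer to the output distributions on all ordered pairs of adjacent datasets.

- An algorithm is *$(\varepsilon,\delta)$-DP* if $H_{e^\varepsilon}\le\delta$, and *$\varepsilon$-DP* if this holds with $\delta=0$.
- It is *$\sqrt V$-GDP* if $H_{e^\varepsilon}\le g_V(\varepsilon)$ for all $\varepsilon\ge0$. Here $g_V(\varepsilon)=\mathbb E[1-e^{\varepsilon-G}]_+$ for $G\sim\mathcal N(V/2,V)$ [DRS22].
- It is *$V/2$-zCDP* if $m_q\le e^{q(q+1)V/2}$ for all $q\ge0$ [BS16].

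Both $\sqrt V$-GDP and $\sqrt V$-DP imply $V/2$-zCDP [BS16, DRS22]. For datasets at distance at most $r$, group privacy turns $(\varepsilon,\delta)$ into $(r\varepsilon,re^{r\varepsilon}\delta)$, and $V$ into $r^2V$ for both GDP and zCDP. By the Chernoff bound, a $V/2$-zCDP algorithm then satisfies
$$m_q\le e^{q(q+1)r^2V/2}\qquad\text{and}\qquad \mathbb P\left(L>r^2V/2+a\right)\le e^{-a^2/(2r^2V)}\quad\text{for }a\ge 0. \tag{1}$$

### 2.2 Compositions and their cost

A *Gaussian mechanism of cost $v$* outputs $f(x)+\mathcal N(0,\sigma^2I)$. Here $f$ is any function into a Euclidean space with $\|f(x)-f(x')\|^2\le v\sigma^2$ for adjacent $x,x'$. It is $\sqrt v$-GDP. It is also the average of $m$ independent Gaussian mechanisms of cost $v/m$, so it can be split into arbitrarily small steps.

**Definition 2.1 (Admissible composition).** An adaptive composition of any finite number $t$ of steps, followed by post-processing, is *$(v_0,\varepsilon_0,\delta_0)$-admissible* if there are numbers $v_i,\delta_i\ge0$ with $\sum_i\delta_i\le\delta_0$ such that step $i$ has one of the following types, for all outputs of the earlier steps.

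- **(a)** It is $\sqrt{v_i}$-DP, or it is a Gaussian mechanism of cost $v_i$.
- **(b)** It is $v_i/2$-zCDP, and $v_i\le v_0$.
- **(c)** It is $(\varepsilon_0,\delta_i)$-DP, and $d_H^2\le v_i$ for its outputs on adjacent datasets.

The *cost* of the composition is $\sum_iv_i$. It *simulates* an algorithm $M$ *with error* $\beta$ if on every dataset $x$ its output is within total variation distance $\beta$ of $M(x)$.

Steps of type (a) can have any size. For type (c) we can take $v_i$ to be the $\chi^2$ divergence of a dominating pair. In particular, $t$ such steps obtained by Poisson subsampling at rate $\lambda$ cost at most $t\lambda^2\chi^2$, where $\chi^2$ refers to the pair before subsampling. This is essentially the variance parameter of [FS26].

## 3 An algorithm that cannot be split

In this section we state our main result and construct the algorithm. The proofs of the lemmas are in Appendix A.

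**Theorem 3.1 (Lower bound).** There is a universal constant $c>0$ such that the following holds. For every $0<V\le c$ there is a $\sqrt V$-GDP algorithm on datasets of $O(1/\sqrt V)$ elements such that every $(cV,\,c\sqrt V,\,cV^2)$-admissible composition that simulates it with error $1/3$ has cost at least
$$\frac{c\,V^{2/3}}{\ln(1/V)} .$$

### 3.1 The estimation problem

Let $n$ be sufficiently large, and let $k=\lceil n^{2/3}\rceil$ and $D=\lceil ne^{2k}\rceil$, so that $\ln D\le3k$. We first fix a family of batches in which every small set of positions has little influence on almost every batch.

**Lemma 3.2 (Batches).** There are a universal constant $0<\alpha\le1/640$ and sets $a_1,\dots,a_D\subset[n]$ of size $k$ such that the following holds. For every $T\subset[n]$ with $|T|\le2\alpha n$, at most an $e^{-k}$ fraction of the indices $j$ satisfy $|a_j\cap T|\ge k/160$.

For an angle $\varphi$, define a distribution on $\{1,\mathrm i,-1,-\mathrm i\}$ by
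$$\gamma_\varphi(z)=\tfrac14\left(1+\tfrac12\operatorname{Re}(\bar ze^{\mathrm i\varphi})\right).$$
Its mean is $e^{\mathrm i\varphi}/4$, and $|\partial_\varphi\ln\gamma_\varphi|\le1$.

The unknown parameter is $\theta\in(\mathbb R/2\pi\mathbb Z)^D$. An element with *label* $b\in[n]$ is a vector of $D$ independent symbols. Its $j$-th symbol is drawn from $\gamma_{\theta_j}$ if $b\in a_j$, and from $\gamma_{2\theta_j}$ otherwise. In this section the dataset consists of $n$ independent elements, one for each label. An output $(j,y)\in[D]\times\mathbb C$ is *correct* if $\operatorname{Re}(\bar ye^{\mathrm i\theta_j})>0$. The algorithm is free to choose $j$.

### 3.2 The algorithm

Treating $\bot$ as the zero vector, define
$$U_j(x)=\frac4{n-k}\sum_{l\notin a_j}x_{l,j}\qquad\text{and}\qquad W_j(x)=\frac4k\sum_{l\in a_j}x_{l,j}.$$
These are estimates of $e^{2\mathrm i\theta_j}$ and $e^{\mathrm i\theta_j}$. The second is too sensitive to be released, so we use it only to choose between the two square roots of the first.

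Let $\rho$ be either square root of $U/|U|$, and define
$$F(U,W)=\operatorname{clip}_{[0,1]}(4|U|-1)\cdot\operatorname{clip}_{[-1,1]}\big(4\operatorname{Re}(\bar\rho W)\big)\cdot\rho ,$$
with $F(0,W)=0$. The value does not depend on which root is taken.

An index $j$ is *accurate* for $(x,\theta)$ if $|U_j(x)-e^{2\mathrm i\theta_j}|\le1/20$ and $|W_j(x)-e^{\mathrm i\theta_j}|\le1/20$. A dataset is *good for $\theta$* if at most an $e^{-c_0k}$ fraction of the indices are not accurate, where $c_0=1/57600$. Let $\mathcal G$ be the set of datasets that are good for some $\theta$, and let
$$\omega(x)=\left[1-\frac{d(x,\mathcal G)}{\alpha n}\right]_+ .$$
The algorithm $M_n$ draws $j\in[D]$ uniformly and outputs
$$\big(j,\ \ \omega(x)\,F(U_j(x),W_j(x))+\zeta\big).$$
The real and imaginary parts of $\zeta$ are independent Laplace random variables of scale $1/100$.

**Lemma 3.3 (Privacy and accuracy).** There is a universal constant $C_1$ such that for all sufficiently large $n$:

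1. $M_n$ is $(C_1/n)$-GDP.
2. For every $\theta$, the random dataset is good for $\theta$ with probability $1-o(1)$.
3. On every dataset within distance $\alpha n/2$ of one that is good for $\theta$, the output of $M_n$ is correct with probability at least $0.999$.

The privacy loss is $O(1/n)$ except with probability $e^{-\Omega(k)}$, and it is always $O(1/k)$. A Gaussian random variable of standard deviation $1/n$ exceeds $\sqrt k/n$ with probability $e^{-\Theta(k)}$. The choice $k=n^{2/3}$ makes $\sqrt k/n$ and $1/k$ equal.

## 4 Lower bound for compositions

We prove the lower bound for arbitrary labels, as needed in Section 6. The proofs of the lemmas are in Appendix B.

Fix the labels of $N$ independent elements, and let $\pi_\theta$ be the distribution of the dataset. Let $\sqrt N\le K\le N/\ln N$, and assume that for every $j$ at most $K$ elements have their label in $a_j$.

**Theorem 4.1 (Compositions do not learn any angle).** There is a universal constant $c>0$ such that the following holds for all sufficiently large $N$. Every $\big(c/(K^2\ln D),\,c/N,\,N^{-4}\big)$-admissible composition of cost at most $c/(K^2\ln N)$ is correct with probability at most $0.6$, for uniform $\theta$ and $x\sim\pi_\theta$.

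In the rest of this section we fix such a composition. We split its Gaussian mechanisms into steps of type (b), and regard the post-processing as a last step of cost $0$. All $o(1)$ terms are uniform as $N\to\infty$.

### 4.1 Warm-up: a union bound

Let $\theta^j$ be $\theta$ with $\pi$ added to its $j$-th coordinate. An output with index $j$ cannot be correct for both $\theta$ and $\theta^j$. Moreover, $\pi_\theta$ and $\pi_{\theta^j}$ can be coupled so that the datasets differ in at most $K$ elements.

For a composition of zCDP steps with cost $B$, the privacy loss between $\theta$ and $\theta^j$ is therefore a constant with probability only $e^{-\Omega(1/(K^2B))}$. A union bound over $j$ gives $B=\Omega(1/(K^2\ln D))$. For $K=k$ this is $\Omega(1/n^2)$, which $M_n$ attains. We will use that the steps are small to replace $\ln D$ by $\ln N$.

### 4.2 Few indices are touched

We first remove the rare events in steps of type (c).

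**Lemma 4.2 (Regular steps).** The steps of type (c) can be modified so that the following holds, and so that the output on every dataset changes by $o(1)$ in total variation. For every step $i$, all earlier outputs, all datasets at distance at most $r\le2K$ and all $1\le q\le120\ln N$,
$$m_q\le\exp\left(40q^2r^2v_i+N^2\delta_i\right). \tag{2}$$
Moreover, for steps of types (a) and (c), the privacy loss between such datasets is at most $1/30$.

Next we compare the modified composition with the *fresh composition*, in which every step is run on a new independent dataset drawn from $\pi_\theta$. Let $\bar P_\theta$ be the distribution of its outputs.

**Lemma 4.3 (Fresh data).** For every $\theta$, the outputs of the modified composition on $x\sim\pi_\theta$ are within total variation distance $o(1)$ of $\bar P_\theta$.

The next lemma is where we use that $\theta$ and $\theta^j$ are joined by a path along which the prior is uniform. Its bound does not depend on $D$.

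**Lemma 4.4 (Total influence).** For uniform $\theta$,
$$\sum_{j=1}^D\mathbb E\,d_H^2(\bar P_\theta,\bar P_{\theta^j})\le3N .$$

Let $L^j_i$ be the privacy loss of $(\bar P_\theta,\bar P_{\theta^j})$ restricted to the first $i$ outputs. By Lemma 4.4, in expectation only $O(N)$ of these $D$ processes ever exceed $1/30$. Since the steps are small, they cross this level without a large jump. After the crossing, a union bound is needed only over these $O(N)$ processes.

**Lemma 4.5 (No sign is learned).** For uniform $\theta$ and outputs drawn from $\bar P_\theta$, we have $\max_jL_t^j\le1/10$ with probability $1-o(1)$.

**Proof of Theorem 4.1.** Let $S$ be the probability that the fresh composition is correct. Let $E_j(\theta)$ be the event that its output has index $j$, is correct for $\theta$, and satisfies $L^j_t\le1/10$. By Lemma 4.5, $\sum_j\mathbb E\,\bar P_\theta(E_j(\theta))\ge S-o(1)$.

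On $E_j(\theta)$ the output has index $j$ and is incorrect for $\theta^j$. The map $\theta\mapsto\theta^j$ preserves the uniform distribution. Therefore
$$1-S\ \ge\ \sum_j\mathbb E\,\bar P_{\theta^j}(E_j(\theta))\ \ge\ e^{-1/10}(S-o(1)).$$
Thus $S\le0.53+o(1)$, and Lemmas 4.2 and 4.3 give the claim. ∎

**Proof of Theorem 3.1.** Let $n=\lceil C_1/\sqrt V\rceil$. By Lemma 3.3, $M_n$ is $\sqrt V$-GDP and is correct with probability at least $0.99$. A simulation with error $1/3$ is therefore correct with probability more than $0.6$.

Apply Theorem 4.1 with $N=n$ and $K=k$. We have $K^2\ln D=O(1/V)$, $N=O(1/\sqrt V)$ and $K^2\ln N=O(V^{-2/3}\ln(1/V))$. The claim follows for a sufficiently small $c$. ∎

## 5 A matching simulation

The following theorem shows that the exponent in Theorem 3.1 is optimal. Its proof is in Appendix C.

**Theorem 5.1 (Upper bound).** Let $0<V\le1$, $0<\beta\le1/2$ and $n\ge2$. Every $V/2$-zCDP algorithm on datasets of $n$ elements can be simulated with error $\beta$ by a composition of one-dimensional Gaussian mechanisms of cost
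$$O\left(V^{2/3}\ln(n/\beta)\ln(1/\beta)\right).$$

The exponent has the same origin as in the lower bound. A dataset has at most $n^r$ sub-datasets at distance $r$. For a typical output, the largest privacy loss against any of them is about $\sqrt{Vr^3\ln n}$, and this reaches $1$ at $r=(V\ln n)^{-1/3}$. Up to this distance the algorithm behaves like a $(1/r)$-DP algorithm, and the simulation pays about $1/r^2$.

## 6 Application: sample complexity

We now let each sample consist of a uniform label $b\in[n]$ and an element with that label. The samples are then independent and identically distributed. The task is to give a correct output with probability at least $2/3$ for every $\theta$. The proof of the following corollary is in Appendix D.

**Corollary 6.1 (Separation in sample complexity).** For every sufficiently small $V$ there is $n=\Theta(1/\sqrt V)$ for which the following hold.

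1. A $\sqrt V$-GDP algorithm solves the task with $O(V^{-1/2})$ samples.
2. Every $(V^{4/3},V^{2/3},V^3)$-admissible composition of cost at most $V$ that solves the task needs $\Omega\big(V^{-2/3}/\sqrt{\ln(1/V)}\big)$ samples.

In particular, the second bound holds for all compositions of Gaussian mechanisms and pure DP algorithms of cost at most $V$.

## Appendix A Proofs for Section 3

**Proof of Lemma 3.2.** Draw the batches independently and uniformly. For a fixed $T$,
$$\mathbb P\left(|a_j\cap T|\ge k/160\right)\le2^k(2\alpha)^{k/160}\le e^{-2k}$$
if $\alpha$ is a sufficiently small constant. The number of such indices is binomial with mean at most $2n$. By the Chernoff bound it exceeds $12n$ with probability at most $2^{-12n}$. A union bound over the at most $2^n$ sets $T$ gives the claim, since $12n/D\le e^{-k}$. ∎

**Proof of Lemma 3.3.** We first record two properties of $F$.

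On $|U|\ge1/4$ each local branch of $\rho$ has a bounded derivative, and $F$ vanishes for $|U|\le1/4$. Thus $F$ is $O(1)$-Lipschitz on the convex set $\{|U|\le 4,\ |W|\le4\}$, and $|F|\le1$.

Next, suppose that
$$|U-e^{2\mathrm i\varphi}|\le1/10\qquad\text{and}\qquad|W-e^{\mathrm i\varphi}|\le1/10. \tag{3}$$
Then one root $\rho$ is within angle $0.06$ of $e^{\mathrm i\varphi}$, and for this root both clipped factors equal $1$. So under (3) we have $F(U,W)=\rho$, which does not depend on $W$.

Now let $x_0$ be good for $\theta$, and consider all datasets that agree with $x_0$ outside a fixed set $T$ with $|T|\le2\alpha n$. Let $j$ be accurate for $(x_0,\theta)$ with $|a_j\cap T|<k/160$. Relative to $x_0$, the value $U_j$ changes by at most $8|T|/(n-k)\le1/20$, and $W_j$ changes by at most $8|a_j\cap T|/k\le1/20$. Hence (3) holds with $\varphi=\theta_j$ for all these datasets. By Lemma 3.2, this covers all but a fraction $p=2e^{-c_0k}$ of the indices.

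*Accuracy.* Apply Hoeffding's inequality to the real and imaginary parts of $U_j$ and $W_j$, with deviation $1/30$. Each index then fails to be accurate with probability at most $8e^{-2c_0k}$, and Markov's inequality gives the second claim.

In the third claim $\omega(x)\ge1/2$. So for all but a fraction $p$ of the indices, the component of $\omega F$ along $e^{\mathrm i\theta_j}$ is at least $0.49$. The claim follows since $\mathbb P(|\zeta|>0.3)\le2e^{-20}$.

*Privacy.* Let $x,x'$ be adjacent. If $\omega(x)=\omega(x')=0$, then the two outputs have the same distribution. Otherwise both datasets agree with a good dataset outside a common set of at most $\alpha n+1$ positions.

Between $x$ and $x'$, the values $\omega$ and $U_j$ change by $O(1/n)$, and $W_j$ changes by $O(1/k)$. For all but a fraction $p$ of the indices, the change of $W_j$ does not affect $F$. Thus there is a universal constant $C$ such that, given $j$, the privacy loss is at most $\varepsilon_1=C/n$ for these indices, and at most $\varepsilon_2=C/k$ for all indices. For every $\varepsilon\ge0$ we obtain
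$$H_{e^\varepsilon}(M_n(x)\|M_n(x'))\le\varepsilon_1\mathbf 1\{\varepsilon<\varepsilon_1\}+p\,\mathbf 1\{\varepsilon<\varepsilon_2\}.$$

Let $\mu=C_1/n\le1$, where $C_1\ge200C$ and $(C/C_1)^2\le c_0/2$. Restricting the expectation that defines $g_{\mu^2}$ to the event $G\ge\varepsilon+\mu$ gives
$$g_{\mu^2}(\varepsilon)\ge\frac\mu2\,\overline\Phi(\varepsilon/\mu+1).$$
For $\varepsilon<\varepsilon_1$ this is at least $100\varepsilon_1\overline\Phi(2)\ge2\varepsilon_1\ge\varepsilon_1+p$.

For $\varepsilon<\varepsilon_2$ we have $\varepsilon/\mu\le(C/C_1)(n/k)\le\sqrt{c_0k/2}$, since $n\le k^{3/2}$. Using $\overline\Phi(u)\ge e^{-u^2}/4$ for $u\ge0$, we get $g_{\mu^2}(\varepsilon)\ge e^{-c_0k/2-o(k)}\ge p$. Hence $H_{e^\varepsilon}\le g_{\mu^2}(\varepsilon)$ for every $\varepsilon\ge0$. ∎

## Appendix B Proofs for Section 4

Throughout this appendix, $c$ is sufficiently small and $N$ is sufficiently large. For a fixed step and fixed earlier outputs, $p_x$ denotes the output density on the dataset $x$.

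**Proof of Lemma 4.2.** For types (a) and (b), inequality (2) follows from (1). For type (a), the privacy loss is at most $2K\sqrt{v_i}\le2\sqrt{c/\ln N}\le1/30$.

Consider a step of type (c), and let $p_\emptyset$ be its output density on $(\bot,\dots,\bot)$. Clip each $p_x$ pointwise to $[e^{-c}p_\emptyset,\,e^cp_\emptyset]$ and normalize. Every dataset is within distance $N$ of $(\bot,\dots,\bot)$. So by group privacy, the modification changes $p_x$ by $O(N\delta_i)$ in $L_1$. The total change over all steps is $O(N^{-3})$. After the modification every privacy loss is at most $2c+O(N\delta_i)\le3c\le1/30$.

Let $P,Q$ be the modified densities on datasets at distance at most $r\le2K$. Let $u=2Kc/N$, so that $u\le2c/\ln N\le1/(2q)$. By group privacy and the triangle inequality,
$$H_{e^u}(P\|Q)=O(N\delta_i)\qquad\text{and}\qquad d_H^2(P,Q)\le2r^2v_i+O(N\delta_i).$$
Since $H_{e^u}(P\|Q)\ge(1-e^{u-1/q})\,\mathbb P(L>1/q)$, the first bound gives $\mathbb P(L>1/q)=O(qN\delta_i)$.

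For $R=P/Q$ we have
$$m_q-1=\mathbb E_Q\left[R^{q+1}-1-(q+1)(R-1)\right].$$
Where $R\le e^{1/q}$, Taylor's theorem bounds the integrand by $eq^2(R-1)^2\le20q^2(\sqrt R-1)^2$. Elsewhere the integrand is at most $R^{q+1}\le e^{3cq}R\le\sqrt N R$. Therefore
$$m_q\le1+40q^2r^2v_i+O(q^2N^{3/2}\delta_i),$$
which implies (2). ∎

We will use (2) with $q=1$ and $r=2$. It shows that the $\chi^2$ divergence of step $i$ under replacement of one element is at most $\chi_i=320v_i+2N^2\delta_i$. Since $K^2\ge N$,
$$\sum_i\chi_i\le\frac1{N\ln N}. \tag{4}$$

**Lemma B.1 (Chain rule).** Let $P$ and $Q$ be distributions of a finite sequence. Let $h_i$ be the Hellinger distance between their conditional distributions of the $i$-th term given the earlier terms. If $\mathbb E_Q\sum_ih_i^2\le\eta\le1$, then $P$ and $Q$ are within total variation distance $3\eta^{1/4}$.

*Proof.* The value $h_i$ is determined by the earlier terms. Let $P'$ use the conditional distributions of $P$ as long as $\sum_{i'\le i}h_{i'}^2\le\sqrt\eta$, and switch to those of $Q$ afterwards.

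Draw a sequence from the normalized geometric means of the conditional densities of $P'$ and $Q$. Then $\int\sqrt{P'Q}$ is the expectation of $\prod(1-h_i^2/2)$, with the product taken over the steps before the switch. This is at least $1-\sqrt\eta/2$. Hence $P'$ and $Q$ are within total variation distance $\eta^{1/4}$.

The distance between $P$ and $P'$ is at most the probability of a switch under $P'$. By Markov's inequality under $Q$, this probability is at most $\sqrt\eta+\eta^{1/4}$. ∎

**Proof of Lemma 4.3.** Let $\bar p_\theta=\mathbb E_{x\sim\pi_\theta}\,p_x$, and let $x,x'\sim\pi_\theta$ be independent. By convexity, and by the Efron–Stein inequality for $\sqrt{p_x(y)}$ integrated over $y$,
$$\mathbb E\,d_H^2(p_x,\bar p_\theta)\le\mathbb E\,d_H^2(p_x,p_{x'})\le N\chi_i .$$
Let $P$ be the joint distribution of $x$ and the outputs of the modified composition on $x$. Let $Q=\pi_\theta\times\bar P_\theta$. Under $Q$ the dataset $x$ is independent of the outputs, so the displayed bound applies at every step. By (4), Lemma B.1 applies with $\eta=1/\ln N$. ∎

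**Proof of Lemma 4.4.** Fix $\theta$, a step $i$ and the earlier outputs. Let $Z_{l,j}$ be the derivative in $\theta_j$ of the log-probability of the symbol $x_{l,j}$. These random variables are independent, have mean zero, and are at most $2$ in absolute value.

Let $p^{(l)}=\mathbb E[p_x\mid x_l]$. Since $\bar p_\theta$ is a finite mixture with smooth positive weights,
$$\partial_j\bar p_\theta(y)=\sum_{l=1}^N\mathbb E\left[\big(p^{(l)}(y)-\bar p_\theta(y)\big)Z_{l,j}\right].$$
Apply the Cauchy–Schwarz inequality to the sum over $l$, and then Bessel's inequality to the orthogonal family $(Z_{l,j})_j$. This gives
$$\sum_j\int\frac{(\partial_j\bar p_\theta)^2}{\bar p_\theta}\le4N\sum_{l=1}^N\mathbb E\,\chi^2\big(p^{(l)}\|\bar p_\theta\big)\le4N^2\chi_i ,$$
where the last inequality is by joint convexity.

Let $I_j(\theta)$ be the Fisher information of $\bar P_\theta$ in the coordinate $\theta_j$. The derivatives of the conditional log-densities of the steps are martingale differences, so their second moments add. By (4), $\sum_jI_j(\theta)\le4N^2\sum_i\chi_i\le N$ for every $\theta$.

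Finally, $\|\partial_j\sqrt{\bar P_\theta}\|_2^2=I_j(\theta)/4$. Integrating along the half circle from $\theta$ to $\theta^j$, with $e_j$ the $j$-th coordinate vector, gives
$$d_H^2(\bar P_\theta,\bar P_{\theta^j})\le\frac\pi4\int_0^\pi I_j(\theta+ue_j)\,du .$$
For every $u$ the point $\theta+ue_j$ is uniform. Taking expectations and summing over $j$, we obtain the bound $\pi^2N/4\le3N$. ∎

**Proof of Lemma 4.5.** Let $\tau_j$ be the first $i$ with $L_i^j>1/30$. If $L^j_t>1/10$, then $\tau_j\le t$, and either some increment of $L^j$ exceeds $1/30$ or $L^j_t-L^j_{\tau_j}>1/30$.

The distributions $\pi_\theta$ and $\pi_{\theta^j}$ can be coupled at distance at most $2K$. Hence, by joint convexity, the bounds of Lemma 4.2 hold with $r=2K$ for the increments of $L^j$, conditionally on $\theta$ and on the earlier outputs. For steps of type (b) the same is true of (1).

*Large increments.* Steps of types (a) and (c) have no increment above $1/30$. For a step of type (b), let $w_i=4K^2v_i\le4c/\ln D$. By (1) with $a=1/60$, the probability of a large increment for a given $j$ is at most
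$$e^{-1/(7200w_i)}=\left(e^{-1/(14400w_i)}\right)^2\le\frac{14400\,w_i}D .$$
The sum over all $i$ and $j$ is $O(K^2\sum_iv_i)=O(1/\ln N)$.

*The number of crossings.* For a fixed $\theta$, the event $A=\{\tau_j\le t\}$ satisfies $\bar P_{\theta^j}(A)\le e^{-1/30}\bar P_\theta(A)$. By post-processing,
$$d_H^2(\bar P_\theta,\bar P_{\theta^j})\ge(1-e^{-1/60})^2\,\bar P_\theta(A).$$
Lemma 4.4 now gives $\sum_j\mathbb P(\tau_j\le t)=O(N)$.

*After a crossing.* Let $q=120\ln N$, and condition on $\theta$ and on the outputs up to step $\tau_j$. By (2), the conditional expectation of $\exp(q(L^j_t-L^j_{\tau_j}))$ is at most
$$\exp\Big(160q^2K^2\sum_iv_i+N^2\sum_i\delta_i\Big)\le N^2 .$$
By Markov's inequality, $L^j_t-L^j_{\tau_j}>1/30$ with conditional probability at most $N^2e^{-q/30}=N^{-2}$. The probability that this happens for some $j$ is therefore $O(1/N)$. ∎

## Appendix C Proofs for Section 5

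**Proof of Theorem 5.1.** Let $p_x$ be the output densities with respect to a common measure $\nu$. Let $\eta$ be a sufficiently small constant multiple of $\beta$, and define
$$A=\sqrt{8\ln(1/\eta)},\qquad\Lambda=\ln(8ne^A/\eta),\qquad\varepsilon=\max\left\{\sqrt{VA},\,(8V\Lambda A)^{1/3}\right\},$$
$$h(r)=\max\left\{\varepsilon r,\ Vr^2,\ \sqrt{8V\Lambda}\,r^{3/2}\right\}.$$
The function $h$ is convex with $h(0)=0$, and hence superadditive. It equals $\varepsilon r$ for $r\le A/\varepsilon$. By (1), the privacy loss at distance $r$ exceeds $h(r)$ with probability at most $e^{-\Lambda r}$.

*Typical outputs.* Let $G_x$ be the set of $y$ with $p_x(y)>0$ such that $|\ln(p_z(y)/p_x(y))|\le h(d(x,z))$ for every sub-dataset $z$ of $x$. Let $\xi=\sum_{r\ge1}n^re^{-\Lambda r}\le\eta e^{-A}/7$. The event $\{p_z>e^{h(d(x,z))}p_x\}$ is no more likely under $p_x$ than under $p_z$, so a union bound gives $p_x(G_x^c)\le2\xi$. Define
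$$p_x^*(y)=\max_{x':\,y\in G_{x'}}e^{-h(d(x,x'))}p_{x'}(y),$$
where an empty maximum is $0$.

The largest common sub-dataset $z$ of $x$ and $x'$ satisfies $d(x,x')=d(x,z)+d(z,x')$. By superadditivity, $p^*_x\le\max_ze^{-h(d(x,z))}p_z$, with the maximum over the sub-datasets of $x$. Consequently,
$$p_x^*=p_x\ \text{ on }G_x,\qquad\int_{G_x^c}p^*_x\le3\xi\le\eta e^{-A},\qquad\int p_x^*\le2. \tag{5}$$

*Scores.* Let $\Omega$ be the set of pairs $w=(y,T)$ such that $0<T\le e^Ap_{x'}(y)$ for some $x'$ with $y\in G_{x'}$. We equip it with the product of $\nu$ and the Lebesgue measure, under which it has finite measure. The *score*
$$s_w(x)=\min_{x':\,y\in G_{x'}}\Big(\varepsilon\,d(x,x')+\big[\ln(T/p_{x'}(y))\big]_+\Big)$$
has sensitivity at most $\varepsilon$ and is at most $A+2\varepsilon n$.

Since $h(r)-\varepsilon r$ is nondecreasing, $s_w(x)\le u$ implies $T\le e^{h(u/\varepsilon)}p^*_x(y)$. Fix the input $x$, and call $w$ *regular* if $y\in G_x$ and $T\le e^Ap_x(y)$. By (5) we have the following facts.

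1. The points with score at most $u$ have measure at most $2e^{h(u/\varepsilon)}$.
2. A regular point has score $[\ln(T/p_x(y))]_+$.
3. The points that are not regular and have score at most $A$ have measure at most $\eta$.

*One trial.* Draw a Poisson process of *candidates* on $\Omega$. Let $u_m=\varepsilon h^{-1}(2^m)$, so that $u_0=1$. Let $m_*\ge0$ be minimal with $u_{m_*+1}\ge A+2\varepsilon n$.

In stage $m=0,\dots,m_*$, every candidate receives a fresh uniform string of $32\cdot2^m$ bits. For each position of the string we query
$$\min_{w:\ \text{bit}=0}s_w(x)-\min_{w:\ \text{bit}=1}s_w(x)$$
with Gaussian noise of standard deviation $u_m/4$. The minima are over the remaining candidates, and an empty minimum is $u_{m_*+1}$. We read the bit as $1$ if the answer is positive. At the end of the stage we keep the candidates whose strings agree with the bits read in at least $7/8$ of the positions.

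If exactly one candidate $w=(y,T)$ remains after the last stage, we query $s_w(x)$ with standard Gaussian noise. We *accept* $y$ if the answer is at most $A/2$.

*The cost.* We have
$$h^{-1}(b)^{-2}=\max\left\{\varepsilon^2b^{-2},\ Vb^{-1},\ (8V\Lambda)^{2/3}b^{-4/3}\right\}$$
and $m_*=O(\ln(n/\beta))$. Hence a trial costs at most
$$\varepsilon^2+2048\sum_{m\le m_*}\frac{2^m}{h^{-1}(2^m)^2}=O\left(\varepsilon^2+(m_*+1)V\right)=O\left(V^{2/3}\ln(n/\beta)\right).$$

*The probability of acceptance.* Draw all strings in advance. Call a candidate of score $0$ *isolated* if both of the following hold:

- no other candidate has score at most $1$;
- for each $m$, no other candidate of score at most $u_{m+1}$ has a stage-$m$ string that agrees with its own in at least $3/4$ of the positions.

By the first fact and Hoeffding's inequality, the number of candidates that violate these conditions is Poisson with mean at most $2e+2\sum_me^{2\cdot2^m-4\cdot2^m}<6$. The points of score $0$ have measure at least $1/2$, and at most one candidate is isolated. By the Mecke formula for Poisson processes, an isolated candidate exists with probability at least $e^{-6}/2$.

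A noise variable in stage $m$ is at least $u_m$ in absolute value with probability below $10^{-4}$. So, independently of the candidates and with probability at least $1/2$, in every stage at most $1/8$ of the noise variables are this large.

On these two events, induction shows that the isolated candidate survives stage $m$ and that all other survivors have score above $u_{m+1}$. Indeed, in stage $m$ every query has margin at least $u_m$ in favor of the isolated candidate's bit. So at least $7/8$ of its bits are read correctly, and every survivor agrees with it in at least $3/4$ of the positions. After the last stage it is the only survivor, and it is accepted with probability at least $1/2$. A trial therefore accepts with probability at least $e^{-6}/8$.

*The output distribution.* In the coordinates $(y,T/p_x(y))$, the intensity of the regular points is a product measure, and their scores depend only on the second coordinate. Condition on all scores and on which candidates are regular. The outputs $y$ of the regular candidates are then independent, with distribution $p_x(\cdot\mid G_x)$. The decisions of the trial depend only on the scores and on independent randomness, so an accepted regular candidate has this distribution.

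By the third fact, some other candidate is accepted with probability at most $\eta+\overline\Phi(A/2)\le2\eta$. Given acceptance, the output is thus within total variation distance $O(\eta)\le\beta/2$ of $p_x$. We run $O(\ln(1/\beta))$ independent trials and return the first accepted output. With probability at least $1-\beta/2$ there is one. ∎

## Appendix D Proofs for Section 6

**Proof of Corollary 6.1.** Let $n=\lceil2C_1/\sqrt V\rceil$.

For the upper bound, take $Cn$ samples for a large constant $C$. Fill position $b$ with the first sample that has label $b$, or with $\bot$ if there is none, and run $M_n$. Changing one sample to $\bot$ changes at most one position, so this algorithm is $\sqrt V$-GDP.

By Markov's inequality, at most $\alpha n/2$ positions are empty with probability at least $0.99$. Filling them with fresh elements would give a dataset distributed as in Section 3. By Lemma 3.3, the output is correct with probability at least $0.98$.

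For the lower bound, extra samples can be ignored. So it suffices to consider $N=\lfloor c'V^{-2/3}/\sqrt{\ln(1/V)}\rfloor$ samples for a small constant $c'$. Let $K=2Nk/n$. By the Chernoff bound, some batch contains the labels of more than $K$ samples with probability at most $De^{-Nk/(3n)}=o(1)$.

Condition on labels for which this does not happen. We have $\sqrt N\le K\le N/\ln N$ and
$$K^2\ln N=O(c'^2/V),\qquad K^2\ln D=o(V^{-4/3}),\qquad N=o(V^{-2/3}).$$
For small $c'$ the composition therefore satisfies the conditions of Theorem 4.1. It is correct with probability at most $0.6+o(1)<2/3$ for uniform $\theta$. ∎
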